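# Lagrange multipliers for multistage stochastic programming on operator algebras

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.** This paper concerns concave multistage problems whose decisions are elements of an operator algebra. On a filtered probability space, Evstigneev [5, Theorem 1] constructed integrable Lagrange multipliers for both the phase constraints and the information constraints. He assumed bounded decisions, an objective continuous under convergence almost everywhere, two Slater conditions and a recourse condition. We show that a theorem of this kind needs neither commuting random variables nor a given probability measure.

Theorem 1 gives trace-class multipliers on an arbitrary unital C\*-algebra. It assumes analogues of the conditions above, together with a decomposability property that replaces the pointwise form of the constraints. It contains the theorem of [5]. We verify decomposability in two concrete situations.

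In Theorem 2 the information is described by arbitrary von Neumann algebras. The constraints are finitely many concave operator inequalities, built by algebraic operations and functional calculus, and those defining the decision sets are smooth. No trace or conditional expectation is assumed, yet the prices of information can be chosen to vanish on all adapted decisions. With countably many inequalities this conclusion can fail.

In Theorem 3 the probability is replaced by a convex, weakly compact family of probabilities, possibly not dominated by any measure. The data and decisions are taken from the algebra of functions that defines the weak topology. The measure with respect to which the multipliers are integrable is then part of the conclusion.

**2.** The commutative theory was founded by Rockafellar and Wets [16–18]. It has been extended to unbounded strategies by Pennanen and Perkkiö [13, 14], to Banach spaces of decisions by Geiersbach and Wollner [8], and to teams by Evstigneev, Vanaei and Zhitlukhin [6]. These works use one fixed probability. Our decisions are bounded, so we do not recover the unbounded results of [13, 14]. For multistage problems with many priors see [3, 15].

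On the noncommutative side, the linear one-stage problem of choosing an optimal quantum measurement was studied by Holevo [9] and Ozawa [12]. We know of no earlier general multiplier theorem for nonlinear multistage problems on operator algebras.

As in [5, 16, 18], we first find multipliers in a Banach dual and then discard their singular parts. In [5] this is done by changing a decision on a small event. That device is unavailable here, because cutting an operator by a projection that does not commute with the data can destroy the constraints. Instead we join two decisions by a segment and substitute an almost central operator for the parameter of the segment. Ordinary concavity turns out to be enough to keep the result feasible.

The almost central operators are those of Arveson [2] and Akemann and Pedersen [1]. Substitutions of this type are known from the work of Connes and Higson [4] and from lifting problems for C\*-algebras [10].

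## 2. The results

**1.** Let $M$ be a C\*-algebra and let $M_1,\dots,M_N$ be C\*-subalgebras. All algebras, inclusions and homomorphisms are unital. The self-adjoint elements of $M_t$ are the quantities observable at the moment $t$. The algebras $M_t$ need not increase.

For an algebra $B$, let $S^k(B)$ be the real Banach space of $k$-tuples of self-adjoint elements of $B$, ordered coordinatewise. A number $c$ also denotes the tuple $(c1,\dots,c1)$.

Fix a representation $\pi$ of $M$ on a Hilbert space; it need not be faithful. A linear functional on $S^k(M)$ is called *normal* if it has the form $a\mapsto\sum_i\operatorname{Tr}\rho_i\pi(a_i)$ with self-adjoint trace-class operators $\rho_i$. For $L_\infty(P)$ acting on $L_2(P)$, these are the functionals with integrable densities.

Fix also a locally convex topology $\tau$ on $S^1(M)$, not necessarily Hausdorff, which is weaker than the norm topology and whose continuous linear functionals are exactly the normal ones. One choice is the *σ-strong topology*, given by the seminorms $p(a^2)^{1/2}$ with $p$ positive and normal. On bounded subsets of $L_\infty(P)$ it is the topology of convergence in probability.

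Let $X_t\subset S^{m_t}(M)$, $X=X_1\times\dots\times X_N$ and $x^t=(x_1,\dots,x_t)$. We are given $f:X\to\mathbb R$ and $g_t:X_1\times\dots\times X_t\to S^{n_t}(M)$.

**(I)** Maximize $f(x)$ over $x\in X$ subject to
$$g_t(x^t)\ge0\qquad(t=1,\dots,N),\tag{1}$$
$$x_t\in S^{m_t}(M_t)\qquad(t=1,\dots,N).\tag{2}$$

Put $Y_t=X_t\cap S^{m_t}(M_t)$ and $H=Y_1\times\dots\times Y_N$. Let $H_m$ be the set of $x\in H$ satisfying (1) for $t\le m$. Thus $H_0=H$, and the value of the problem is $v=\sup_{H_N}f$.

**2.** Call a convex set $C\subset S^k(B)$ *decomposable over $B$* if, for all $x,y\in C$ and every central projection $z$ of the bidual $B^{**}$, the point $(1-z)x+zy$ lies in the weak\* closure of $C$ in $(B^{**})^k$. We assume:

**(A)** Each $X_t$ is convex, bounded and decomposable over $M$.

**(B)** Each $g_t$ is concave, and $p\circ g_t$ is $\tau$-lower semicontinuous for every positive normal $p$. For every $x\in H$ we have $g_t(x^t)\in S^{n_t}(M_t)$, and the set
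$$G_t(x)=\{(a,b)\in Y_t\times S^{n_t}(M_t):\ b\le g_t(x^{t-1},a)\}$$
is decomposable over $M_t$.

We seek multipliers with the following properties.

**(a)** $p_t$ is a positive normal functional on $S^{n_t}(M)$.

**(b)** $q_t$ is a normal functional on $S^{m_t}(M)$.

**(c)** For all $x\in X$ and $y\in H$,
$$f(x)+\sum_t p_t(g_t(x^t))+\sum_t q_t(x_t-y_t)\le v.\tag{3}$$

Following Dynkin's interpretation of $q_t$ as an insurance price (see [5]), call $q_t$ *fair* if it vanishes on $S^{m_t}(M_t)$. If all $q_t$ are fair, (3) becomes
$$f(x)+\sum_t p_t(g_t(x^t))+\sum_t q_t(x_t)\le v\qquad(x\in X).\tag{4}$$
Every solution of (I) then maximizes the left side of (4) over all of $X$.

**3.** The remaining assumptions are these.

**(C)** $f$ is concave and $\tau$-lower semicontinuous on $X$.

**(D)** There are $x^\circ\in H$ and a number $\chi>0$ with $g_t((x^\circ)^t)\ge\chi$ for all $t$.

**(E)** Some $\hat x\in H$ is an interior point of $X$ in the norm topology.

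**(F)** For every $m$, every $x\in H_{m-1}$ and every $\varepsilon>0$, there is $a\in Y_m$ with $g_m(x^{m-1},a)\ge-\varepsilon$.

Condition (F) is an approximate form of the relatively complete recourse of Rockafellar and Wets. It is weaker than the condition in [5], which requires an exact continuation of every history, feasible or not.

**Theorem 1.** *Under (A)–(F), the value $v$ is finite and there exist $p_t,q_t$ with the properties (a)–(c). Each $p_t$ may be replaced by any positive normal functional that agrees with it on $S^{n_t}(M_t)$, if the $q_t$ are changed suitably.*

*Suppose in addition that $M$ and the $M_t$ are von Neumann algebras, $\pi$ is the identity representation, the $X_t$ are $\tau$-closed, and $f$ and the functions $p\circ g_t$ in (B) are $\tau$-continuous. Then the maximum in (I) is attained.*

**4.** We now give concrete noncommutative data. A *term over $B$* is a formula in self-adjoint variables $a_1,\dots,a_k$ and constants from $B$. It is built by finitely many sums, products, adjoints and operations $T\mapsto\psi(T+T^*)$, where $\psi:\mathbb R\to\mathbb R$ is continuous. An *expression over $B$* is a finite tuple of terms of the form $T+T^*$. It is *smooth* if all the functions $\psi$ in it are $C^\infty$.

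Expressions commute with \*-homomorphisms applied to their variables and constants. They are norm continuous and, by Kaplansky's theorem [20, Ch. II], σ-strongly continuous on bounded sets.

Let $M$ be a von Neumann algebra with von Neumann subalgebras $M_t$. Take the identity representation and the σ-strong topology, and assume:

**(A′)** $X_t=\{a\in S^{m_t}(M):h_t(a)\ge0\}$, where $h_t$ is a smooth expression over $M_t$. This set is convex and bounded, and $h_t$ is concave on it. There are $\hat x_t\in Y_t$ and a number $\theta>0$ with $h_t(\hat x_t)\ge\theta$.

**(B′)** $g_t$ is concave and σ-strongly continuous. For each $x\in H$, the map $a\mapsto g_t(x^{t-1},a)$ on $Y_t$ is given by an expression over $M_t$, which may depend on $x^{t-1}$.

**(C′)** $f$ is concave and σ-strongly continuous on $X$.

**Theorem 2.** *Under (A′)–(C′), (D) and (F), the maximum in (I) is attained, and (4) holds with positive normal $p_t$ and fair normal $q_t$.*

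For example, let the $M_t$ increase, let $X_t=\{a:0\le a\le1\}$, and impose
$$x_1+\dots+x_t\le1,\qquad x_tc_tx_t\le b_t,$$
where $b_t,c_t\in M_t$ are positive and $b_t$ is invertible. This is a quantum stopping problem with nonlinear side constraints. Small scalars $x_t$ give (D), and $a=0$ gives (F). So Theorem 2 applies to every $f$ satisfying (C′).

**5.** Next we remove the reference measure. Let $\mathcal M$ be a uniformly closed algebra of bounded real functions on a set $\Omega$, and let $\mathcal M_t$ be closed subalgebras, all containing the constants. Denote by $\mathcal F$ and $\mathcal F_t$ the σ-algebras they generate. Let $\mathcal P$ be a nonempty convex set of probabilities on $\mathcal F$, compact in the topology generated by the maps $P\mapsto E_P\xi$, $\xi\in\mathcal M$.

Fix either of two meanings for "a.e.": everywhere, or outside a set that is null for all $P\in\mathcal P$. Let $M$ and $M_t$ be the complexifications of $\mathcal M$ and $\mathcal M_t$, with functions equal a.e. identified. Assume:

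**(A″)** The sets $A_t(\omega)\subset\mathbb R^{m_t}$ are convex and uniformly bounded. Each is the closure of $\{a_t^j(\omega):j\ge1\}$, for some $a_t^j\in\mathcal M_t^{m_t}$. The set $X_t$ consists of the $x_t\in\mathcal M^{m_t}$ with $x_t(\omega)\in A_t(\omega)$ a.e.

**(B″)** The functions $g_t(\omega,a^t)$ are uniformly bounded, and are concave and continuous on $A_1(\omega)\times\dots\times A_t(\omega)$. The function $g_t(x^t)=g_t(\cdot,x^t(\cdot))$ equals a.e. an element of $\mathcal M^{n_t}$ if $x\in X$, and of $\mathcal M_t^{n_t}$ if $x\in H$.

**(C″)** $f$ is concave, and lower semicontinuous on $X$ for the seminorm $\|x\|_{\mathcal P}=\sup_{P\in\mathcal P}E_P|x|$.

**Theorem 3.** *Under (A″)–(C″) and (D)–(F), there exist $P\in\mathcal P$ and $P$-integrable vector functions $p_t,q_t$, with $p_t\ge0$ and $\mathcal F_t$-measurable, such that for all $x\in X$*
$$f(x)+\sum_tE_P\,p_tg_t(x^t)+\sum_tE_P\,q_t\,[x_t-E_P(x_t\mid\mathcal F_t)]\le v.\tag{5}$$

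To recover [5, Theorem 1], take $\mathcal P=\{P\}$ and the algebras of all bounded $\mathcal F$- and $\mathcal F_t$-measurable functions. Then (A″) follows from the Castaing representation [19, Theorems 14.3 and 14.5], and (5) is inequality (4) of [5]. The maximum is attained by the last part of Theorem 1.

Another case is that of bounded continuous functions on a product of Polish spaces, with any convex weakly compact $\mathcal P$. There we do not claim that the maximum is attained.

For worst-case expected utility the conclusion holds scenario by scenario. Let $u(\omega,a)$ be bounded, and concave and continuous on $A(\omega)=\prod_tA_t(\omega)$. Suppose that $u(\cdot,x(\cdot))$ equals a.e. an element of $\mathcal M$ for each $x\in X$, and put
$$f(x)=\inf_{P\in\mathcal P}E_Pu(\omega,x(\omega)).$$

**Proposition 1.** *For this $f$, assume (A″), (B″) and (D)–(F). Then there are $P,p_t,q_t$ as in Theorem 3, with $E_P(q_t\mid\mathcal F_t)=0$, such that*
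$$E_P\max_{a\in A(\omega)}L(\omega,a)=v,\qquad L(\omega,a)=u(\omega,a)+\sum_t\,[p_t(\omega)g_t(\omega,a^t)+q_t(\omega)a_t].$$
*Let $x_t$ be any $\mathcal F_t$-measurable functions with $x_t\in A_t$ and $g_t(x^t)\ge0$ a.e. Then $f(x)\le v$. If $f(x)=v$, then $x(\omega)$ maximizes $L(\omega,\cdot)$ on $A(\omega)$ for $P$-almost all $\omega$.*

**6.** Two examples with $N=1$ show limits of these results.

*Decomposability cannot be dropped from (B).* Let $M=M_1=L_\infty(0,1)$ act on $L_2(0,1)$. Take $X=\{|x|\le1\}$, $f(x)=Ex$ and $g_1(x)(\omega)=\omega-Ex$. All the other assumptions hold for the σ-strong topology, and $v=0$. Inequality (3) with $x=y=0$ forces $p_1=0$. It then fails for $x=y=1$.

*Theorem 2 fails if $X_1$ is defined by countably many inequalities, even linear ones with a common $\theta$.* Let $M$ consist of all bounded operators on $L_2(0,1)$, and let $M_1=L_\infty(0,1)$. Let $e_{nj}$ be the indicators of the dyadic intervals of length $2^{-n}$. Put $g_1\equiv1$, $f(x)=\langle x\mathbf 1,\mathbf 1\rangle$ and
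$$X=\Big\{x:\ -2\le x\le2,\ \ \sum_je_{nj}xe_{nj}\le1+\tfrac1n\ \text{ for all }n\ge1\Big\}.$$
Then $v=1$. If (4) held with a fair $q_1$, the normal functional $\sigma=f+q_1$ would satisfy $\sigma(1)=1$ and $\sigma\le1$ on $X$.

For a function $\xi$ with $|\xi|\le1$, let $k=\langle\cdot,\xi\rangle\xi$. Since $\|\sum_je_{nj}ke_{nj}\|\le2^{-n}$, we have $1\pm k\in X$, and so $\sigma(k)=0$. Bounded functions are dense in $L_2$, so the trace-class operator representing $\sigma$ is zero. This contradicts $\sigma(1)=1$.

The auxiliary facts are collected in Section 3, and the theorems are proved in Section 4.

## 3. Lemmas from functional analysis

**1.** Throughout, $B$ is a C\*-subalgebra of $M$. We begin with three known results.

**(FA1)** (Kuhn–Tucker theorem [11, §8.3].) *Let $Z$ be convex, and let $F:Z\to\mathbb R$ and $g:Z\to S^n(B)$ be concave. Suppose that $g\ge\chi$ at some point, for a number $\chi>0$, and that $F\le v<\infty$ on $\{g\ge0\}$. Then $F+\varphi\circ g\le v$ on $Z$ for some positive continuous linear functional $\varphi$.*

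**(FA2)** (Minimax theorem [7].) *Let $\mathcal P$ be compact and convex, and let $Z$ be convex. Let $K(P,x)$ be real, affine and continuous in $P$, and concave in $x$. If $\min_PK(P,x)\le v$ for each $x\in Z$, then some $P$ satisfies $K(P,x)\le v$ for all $x\in Z$.*

The representation $\pi|_B$ extends to a weak\* continuous homomorphism of $B^{**}$ onto $\pi(B)''$. Its kernel is $z_BB^{**}$ for a central projection $z_B$. For a continuous linear functional $\varphi$ on $S^k(B)$, extended to the bidual, put
$$\varphi^{\rm n}(a)=\varphi((1-z_B)a),\qquad\varphi^{\rm s}(a)=\varphi(z_Ba).$$
The next fact takes the place of the Yosida–Hewitt theorem.

**(FA3)** (Takesaki [20, Ch. III, §2].) *The functional $\varphi^{\rm n}$ is the restriction of a normal functional on $S^k(M)$. If $\varphi\ge0$, then $\varphi^{\rm n}\ge0$, $\varphi^{\rm s}\ge0$, and this normal extension can be chosen positive. If $\varphi$ is itself the restriction of a normal functional, then $\varphi^{\rm s}=0$.*

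**2.** The next two lemmas show how decomposability is used.

**(FA4)** *Let $C\subset S^k(B)$ be decomposable over $B$, let $x,y\in C$, and let $\varphi$ be a continuous linear functional on $S^k(B)$. There is a net $w^\alpha\in C$ such that*
$$w^\alpha\to x\ \text{ in }\tau,\qquad\varphi(w^\alpha)\to\varphi^{\rm n}(x)+\varphi^{\rm s}(y).$$

*Proof.* Take a net in $C$ converging weak\* to $(1-z_B)x+z_By$. Along it, $\varphi$ tends to $r=\varphi^{\rm n}(x)+\varphi^{\rm s}(y)$. By (FA3), every normal functional tends to its value at $x$. So $(x,r)$ lies in the weak closure of the convex set $\{(w,\varphi(w)):w\in C\}$ in the locally convex space $(S^k(M),\tau)\times\mathbb R$. The weak closure of a convex set equals its closure. ∎

**(FA5)** *Let $C\subset S^k(M)$ be decomposable over $M$, and let $F:C\to\mathbb R$ be concave and $\tau$-lower semicontinuous. Let $Z\subset C$ be convex and contain a norm-interior point $\hat x$ of $C$. If $F\le v<\infty$ on $Z$, there is a normal $q$ with*
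$$F(x)+q(x-y)\le v\qquad(x\in C,\ y\in Z).$$

*Proof.* The set $W=\{(x-y,r):x\in C,\ y\in Z,\ r\le F(x)\}$ is convex. Since $\tau$ is weaker than the norm topology, there is a ball $U$ about $0$ such that $\hat x+U\subset C$ and $F\ge F(\hat x)-1$ on $\hat x+U$. Hence $W$ contains $U\times(-\infty,F(\hat x)-1]$.

The point $(0,v)$ is not interior to $W$, because $(0,r)\notin W$ for $r>v$. So there is a nonzero continuous functional $(\varphi,\lambda)$ with $\varphi(w)+\lambda r\le\lambda v$ on $W$. Letting $r\to-\infty$ gives $\lambda\ge0$. If $\lambda=0$, then $\varphi\le0$ on $U$, so $\varphi=0$, which is impossible. We may therefore take $\lambda=1$, and
$$F(w)+\varphi(w-y)\le v\qquad(w\in C,\ y\in Z).$$
Given $x\in C$ and $y\in Z$, substitute for $w$ the net of (FA4), with $B=M$. Lower semicontinuity gives
$$F(x)+\varphi^{\rm n}(x)+\varphi^{\rm s}(y)-\varphi(y)\le v.$$
Thus $q=\varphi^{\rm n}$ has the required property. ∎

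**3.** We turn to the verification of decomposability. The first lemma is the standard construction of quasicentral approximate units [1, 2].

**(FA6)** *For each central projection $z\in B^{**}$ there is a net $e_\alpha\in B$ such that $0\le e_\alpha\le1$, $e_\alpha\to z$ weak\*, and $\|e_\alpha b-be_\alpha\|\to0$ for every $b\in B$.*

*Proof.* Kaplansky's density theorem gives a net with the first two properties. Since $z$ is central, its commutators with any $b\in B$ tend to zero weakly in $B$. Fix finitely many $b_j\in B$ and $\varphi_i\in B^*$. The tuples
$$\big((eb_j-b_je)_j,\ (\varphi_i(e-z))_i\big),\qquad e\in B,\ 0\le e\le1,$$
form a convex set with $0$ in its weak closure, hence in its norm closure. Index the desired net by these finite families and by the accuracy of the approximation. ∎

**(FA7)** *Let $h$ be an expression over $B$. Suppose that $C=\{a\in S^k(B):h(a)\ge0\}$ is convex, that $h$ is concave on $C$, and that $h(\hat x)\ge\theta$ for some $\hat x\in C$ and some number $\theta>0$. Then $C$ is decomposable over $B$.*

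*Proof.* Fix $x,y\in C$, a central projection $z\in B^{**}$ and $s\in(0,1)$. Consider the segment
$$c(\lambda)=(1-s)\big(x+\lambda(y-x)\big)+s\hat x,\qquad0\le\lambda\le1.$$
By concavity, $h(c(\lambda))\ge s\theta$ for each $\lambda$. Regard $c$ as a self-adjoint tuple in the algebra $C([0,1],B)$ of continuous $B$-valued functions. Evaluation at a point is a homomorphism, so $h(c)\ge s\theta$ in that algebra.

Take $e_\alpha$ from (FA6). Let $\tilde B$ be the C\*-algebra of bounded nets $(b_\alpha)$ in $B$, modulo the nets tending to zero in norm. It contains $B$ as the constant nets. The class $e$ of $(e_\alpha)$ satisfies $0\le e\le1$ and commutes with $B$.

The functional calculus of $e$ and the inclusion of $B$ thus have commuting ranges. They define a \*-homomorphism
$$\Phi:C([0,1],B)=C[0,1]\otimes_{\max}B\to\tilde B$$
that fixes $B$ and sends the function $\lambda$ to $e$. The tuple $\Phi(c)$ is the class of the self-adjoint net
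$$w_\alpha=(1-s)\Big(x+\tfrac12\big[e_\alpha(y-x)+(y-x)e_\alpha\big]\Big)+s\hat x.$$

Since expressions commute with homomorphisms, the class of $(h(w_\alpha))$ is
$$h(\Phi(c))=\Phi(h(c))\ge s\theta.$$
Hence the negative parts of the coordinates of $h(w_\alpha)-s\theta$ tend to zero in norm, and $w_\alpha\in C$ eventually. The net $w_\alpha$ converges weak\* to $(1-s)\big((1-z)x+zy\big)+s\hat x$. Letting $s\to0$ completes the proof. ∎

**(FA8)** *A smooth expression $h$ over $B$ is Fréchet differentiable on $S^k(M)$. Its derivative $D$ at a point of $S^k(B)$ maps $S^k(B)$ into tuples from $B$. If $p$ is normal, so is $p\circ D$. For a continuous functional $\varphi$ on tuples from $B$, we have $(\varphi\circ D)^{\rm n}=\varphi^{\rm n}\circ D$ on $S^k(B)$.*

*Proof.* Near a given self-adjoint $b$, a smooth function $\psi$ may be replaced by one with compact support. Then $\psi(b)=\int\hat\psi(s)e^{isb}\,ds$ with $\hat\psi$ rapidly decreasing. The derivative of $b\mapsto e^{isb}$ is
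$$w\mapsto is\int_0^1e^{irsb}\,w\,e^{i(1-r)sb}\,dr,$$
with remainder at most $s^2\|w\|^2/2$. So $b\mapsto\psi(b)$ is differentiable.

By the product and chain rules, $h$ is differentiable, and each coordinate of $D$ is a limit in operator norm of finite sums of maps $w\mapsto bw_ic$ with $b,c\in B$. Composition with such a map preserves normality. It also commutes with $\varphi\mapsto\varphi^{\rm n}$, because $z_B$ is central. Both properties pass to norm limits. ∎

**4.** The last lemma concerns the setting of Section 2.5.

**(FA9)** *Assume (A″) and let $P\in\mathcal P$.*

*(i) If $x_t\in X_t$, then $E_P(x_t\mid\mathcal F_t)\in A_t$ $P$-almost surely.*

*(ii) Every $\mathcal F_t$-measurable $y$ with $y\in A_t$ $P$-almost surely is a limit in $L_1(P)$ of elements of $Y_t$. The same holds with $\mathcal F$ and $X_t$ in place of $\mathcal F_t$ and $Y_t$.*

*Proof.* (i) For each rational vector $c$ we have $c\cdot x_t\le\sup_jc\cdot a_t^j$. The right side is the support function of $A_t$ at $c$, and it is $\mathcal F_t$-measurable. Take conditional expectations.

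(ii) By density and boundedness, $y$ can be approximated in $L_1(P)$ by sums $\sum_{j\le J}1_{\Gamma_j}a_t^j$, where the sets $\Gamma_j\in\mathcal F_t$ partition $\Omega$. By the monotone class theorem, the vector $(1_{\Gamma_j})_j$ is an $L_1(P)$-limit of elements of $\mathcal M_t^J$.

Compose these elements with the nearest-point map onto the standard simplex. This does not increase the Euclidean error. By the Weierstrass theorem, the resulting vectors $(e_j)_j$ still belong to $\mathcal M_t^J$. The functions $\sum_je_ja_t^j$ lie in $Y_t$ and approximate $y$. For the second assertion use $\mathcal M$ in place of $\mathcal M_t$. ∎

## 4. Proofs of the results

**1. Proof of Theorem 1.** By (C) and (E), $f$ is bounded below on a ball about $\hat x$ contained in $X$. Since $X$ is bounded, there is $\delta>0$ such that $x'=\hat x-\delta(x-\hat x)$ lies in this ball for all $x\in X$. Concavity gives $\delta f(x)\le(1+\delta)f(\hat x)-f(x')$, so $f$ is bounded above. By (D), $H_N$ is not empty. Hence $v$ is finite.

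*1st step.* We construct positive normal functionals $p_N,\dots,p_1$, in this order, so that
$$F_m(x):=f(x)+\sum_{t>m}p_t(g_t(x^t))\le v\qquad(x\in H_m).\tag{6}$$
For $m=N$ this is the definition of $v$. Suppose that (6) holds for some $m\ge1$. The function $F_m$ is concave and $\tau$-lower semicontinuous on $X$. By (D) and (FA1), applied on the convex set $H_{m-1}$, there is a positive functional $\varphi$ on $S^{n_m}(M_m)$ with
$$F_m(x)+\varphi(g_m(x^m))\le v\qquad(x\in H_{m-1}).\tag{7}$$

*2nd step.* We remove the singular part of $\varphi$, formed with $B=M_m$. Fix $x\in H_{m-1}$ and $\varepsilon>0$, and take $a$ from (F). Both $(x_m,g_m(x^m))$ and $(a,-\varepsilon)$ belong to $G_m(x)$. Apply (FA4) to these two points and to the functional that evaluates $\varphi$ on the second component. We obtain a net $(a^\alpha,b^\alpha)\in G_m(x)$ with
$$a^\alpha\to x_m\ \text{ in }\tau,\qquad\varphi(b^\alpha)\to\varphi^{\rm n}(g_m(x^m))-\varepsilon\varphi^{\rm s}(1).$$

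Let $x^\alpha$ be $x$ with $x_m$ replaced by $a^\alpha$. The constraints with $t<m$ do not involve $x_m$, so $x^\alpha\in H_{m-1}$. By (7) and the positivity of $\varphi$,
$$F_m(x^\alpha)+\varphi(b^\alpha)\le F_m(x^\alpha)+\varphi(g_m(x^{m-1},a^\alpha))\le v.$$
Pass to the limit in $\alpha$, and then let $\varepsilon\to0$. This gives
$$F_m(x)+\varphi^{\rm n}(g_m(x^m))\le v.$$
By (FA3), $\varphi^{\rm n}$ has a positive normal extension $p_m$. With this choice (6) holds for $m-1$, which completes the induction.

*3rd step.* We now have $F_0\le v$ on $H$. This inequality depends only on the restrictions of the $p_t$ to $S^{n_t}(M_t)$, so it holds for any positive normal extensions of them. The set $X$ is decomposable over $M$, being a product of decomposable sets. By (E), we may apply (FA5) with $C=X$, $Z=H$ and $F=F_0$. This yields $q=(q_1,\dots,q_N)$ satisfying (3).

*4th step.* Under the additional assumptions, (1) is equivalent to $p(g_t(x^t))\ge0$ for all positive normal $p$. Therefore the nonempty sets $\{x\in H_N:f(x)\ge v-1/n\}$ are convex, bounded and $\tau$-closed. They are consequently σ-weakly closed, and so σ-weakly compact. They decrease with $n$, and any point of their intersection solves (I). ∎

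**2. Proof of Theorem 2.**

*1st step.* We check the assumptions of Theorem 1. Condition (A) follows from (FA7) with $B=M$. Condition (E) follows from the norm continuity of $h_t$. The sets $X_t$ are σ-strongly closed, because they are bounded and $h_t$ is σ-strongly continuous on bounded sets.

Within the tuples from $M_t$, the convex set $G_t(x)$ is defined by the inequalities
$$h_t(a)\ge0,\qquad g_t(x^{t-1},a)-b\ge0.$$
Their left sides are given by an expression over $M_t$ and are concave on $G_t(x)$. They are at least $\theta$ at the point $(\hat x_t,\ g_t(x^{t-1},\hat x_t)-\theta)$. So (FA7) with $B=M_t$ gives (B).

By Theorem 1 the maximum is attained, and (3) holds with some normal $p_t,q_t$.

*2nd step.* It remains to make $q_t$ fair. Let $\sigma$ be the restriction of $-q_t$ to $S^{m_t}(M_t)$. On the σ-weakly compact set $Y_t$ it attains its maximum $s_t$ at some point $\bar y$. We claim that $\sigma$ has a normal extension $\sigma_t$ with
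$$\sigma_t(a)\le s_t\qquad(a\in X_t).\tag{8}$$

Write $h=h_t$, and let $D$ be the derivative of $h$ at $\bar y$. Concavity along the segment from $\bar y$ to $a$ gives
$$h(a)\le h(\bar y)+D(a-\bar y)\qquad(a\in X_t).\tag{9}$$

Suppose that $w\in S^{m_t}(M_t)$ and $h(\bar y)+Dw\ge\delta$ for a number $\delta>0$. For small $\lambda>0$,
$$h(\bar y+\lambda w)=(1-\lambda)h(\bar y)+\lambda\big(h(\bar y)+Dw\big)+o(\lambda)\ge0.$$
Thus $\bar y+\lambda w\in Y_t$, and so $\sigma(w)\le0$. By (9), the direction $w^\circ=\hat x_t-\bar y$ satisfies $h(\bar y)+Dw^\circ\ge\theta$. Taking convex combinations with $w^\circ$, we see that $\sigma(w)\le0$ whenever $h(\bar y)+Dw\ge0$.

Now (FA1) gives a positive functional $\varphi$ on tuples from $M_t$ such that
$$\sigma(w)+\varphi(h(\bar y)+Dw)\le0\qquad\text{for all }w\in S^{m_t}(M_t).$$
It follows that $\sigma=-\varphi\circ D$ and $\varphi(h(\bar y))=0$. By (FA3) and (FA8),
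$$\sigma=\sigma^{\rm n}=-\varphi^{\rm n}\circ D,\qquad\varphi^{\rm n}(h(\bar y))=0.$$

Let $p$ be a positive normal extension of $\varphi^{\rm n}$, and put $\sigma_t=-p\circ D$ on $S^{m_t}(M)$. By (FA8) this is a normal extension of $\sigma$. For $a\in X_t$, (9) gives
$$\sigma_t(a-\bar y)\le p(h(\bar y))-p(h(a))\le0.$$
This proves (8).

*3rd step.* Maximizing over $y\in H$ in (3), we obtain
$$f(x)+\sum_tp_t(g_t(x^t))+\sum_t\big(q_t(x_t)+s_t\big)\le v.$$
By (8), inequality (4) holds with $q_t+\sigma_t$ in place of $q_t$. These functionals are normal and fair. ∎

**3. Proof of Theorem 3.** By pointwise convexity, $X_t$ contains $(1-e)w+ew'$ whenever it contains $w,w'$ and $e\in M$ satisfies $0\le e\le1$. By pointwise concavity of $g_t$, the same is true of $G_t(x)$ for $e\in M_t$. Letting $e$ run through the nets of (FA6), we see that these sets are decomposable over $M$ and $M_t$ respectively. This property does not depend on the representation, and we shall use two different ones.

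*1st step.* We find the measure $P$. Let $M$ act by multiplication on $\bigoplus_{P\in\mathcal P}L_2(P)$. A normal functional is then integration against a finite signed measure that is absolutely continuous with respect to a countable mixture of members of $\mathcal P$.

Such a mixture belongs to $\mathcal P$. Indeed, $\mathcal M$ separates probabilities on $\mathcal F$, so the compact convex set $\mathcal P$ is closed. Thus the normal functionals are exactly those of the form $\xi\mapsto E_P\eta\xi$, with $P\in\mathcal P$ and $\eta\in L_1(P)$.

Let $\tau$ be generated by $\|\cdot\|_{\mathcal P}$ and by the normal functionals. We must check that every $\tau$-continuous linear functional is normal. By the Hahn–Banach theorem, it is the sum of a normal functional and a functional $\varphi\le c\|\cdot\|_{\mathcal P}$. Apply (FA2) to $K(P,\xi)=\varphi(\xi)-cE_P|\xi|$, which is continuous in $P$ because $|\xi|\in\mathcal M$. We obtain a single $P$ with $\varphi(\xi)\le cE_P|\xi|$ for all $\xi$. Hence $\varphi$ has a bounded density with respect to $P$, and is normal.

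For small $s>0$, the point $(1-s)x^\circ+s\hat x$ lies in $H_N$ and is interior to $X$. So (FA5) applies with $C=X$, $Z=H_N$ and $F=f$. It gives a normal $q^\circ$ such that the affine function
$$\ell(x)=v+\inf_{y\in H_N}q^\circ(y)-q^\circ(x)$$
satisfies $f\le\ell$ on $X$. Clearly $\ell\le v$ on $H_N$. Since $\mathcal P$ is convex, all coordinates of $q^\circ$ have densities with respect to one $P\in\mathcal P$. Fix this $P$.

*2nd step.* Now let $M$ act on $L_2(P)$, with the σ-strong topology. By dominated convergence, $\ell$ and the functions $p\circ g_t$ with $p$ normal are continuous on $X$ under convergence in $P$-probability. Hence Theorem 1 applies to the objective $\ell$, whose value is at most $v$.

Identify the resulting multipliers with their $P$-densities. Theorem 1 allows us to replace $p_t$ by $E_P(p_t\mid\mathcal F_t)$. We obtain $\mathcal F_t$-measurable $p_t\ge0$ and functions $q_t$, all integrable, with
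$$\ell(x)+\sum_tE_P\,p_tg_t(x^t)+\sum_tE_P\,q_t(x_t-y_t)\le v\qquad(x\in X,\ y\in H).\tag{10}$$

*3rd step.* Fix $x\in X$. By (FA9), we can let $y_t\in Y_t$ tend to $E_P(x_t\mid\mathcal F_t)$ in $L_1(P)$. The $y_t$ are uniformly bounded, so (10) passes to the limit. Since $f\le\ell$, this gives (5). ∎

**4. Proof of Proposition 1.** By (FA2), there is $P\in\mathcal P$ with $E_Pu(\omega,x(\omega))\le v$ for all $x\in H_N$. This expectation is concave in $x$ and continuous under convergence in $P$-probability. So it can serve as $\ell$ in the 2nd and 3rd steps of the last proof. After replacing $q_t$ by $q_t-E_P(q_t\mid\mathcal F_t)$, we obtain
$$E_PL(\omega,x(\omega))\le v\qquad(x\in X).$$
By (FA9) and dominated convergence, this inequality extends to all $\mathcal F$-measurable selections of $A(\omega)$.

Enumerate the selections $(a_1^{j_1},\dots,a_N^{j_N})$, whose values are dense in $A(\omega)$. At each $\omega$ choose, among the first $J$ of them, one with the largest value of $L$. Letting $J\to\infty$, monotone convergence gives $E_P\max_aL(\omega,a)\le v$.

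Now let $x$ be any adapted sequence as in the statement. Since $p_tg_t(x^t)\ge0$ and $E_Pq_tx_t=0$,
$$f(x)\le E_Pu(\omega,x(\omega))\le E_PL(\omega,x(\omega))\le E_P\max_{a\in A(\omega)}L(\omega,a)\le v.$$
Taking the supremum over $x\in H_N$ shows that the last inequality is an equality. If $f(x)=v$, equality holds throughout, so $L(\omega,x(\omega))=\max_aL(\omega,a)$ for $P$-almost all $\omega$. ∎

## References

1. C. A. Akemann, G. K. Pedersen, Ideal perturbations of elements in C\*-algebras, *Math. Scand.* 41 (1977).
2. W. Arveson, Notes on extensions of C\*-algebras, *Duke Math. J.* 44 (1977).
3. D. Bartl, P. Cheridito, M. Kupper, Robust expected utility maximization with medial limits, arXiv:1712.07699.
4. A. Connes, N. Higson, Déformations, morphismes asymptotiques et K-théorie bivariante, *C. R. Acad. Sci. Paris, Sér. I* 311 (1990).
5. I. V. Evstigneev, Lagrange multipliers for the problems of stochastic programming, *Lecture Notes in Economics and Mathematical Systems* 133, Springer, 1976.
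6. I. V. Evstigneev, M. J. Vanaei, M. V. Zhitlukhin, Team problems and stochastic programming, arXiv:2509.17222.
7. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953).
8. C. Geiersbach, W. Wollner, Optimality conditions for convex stochastic optimization problems in Banach spaces with almost sure state constraints, arXiv:2009.04168.
9. A. S. Holevo, Statistical decision theory for quantum systems, *J. Multivariate Anal.* 3 (1973).
10. T. A. Loring, T. Shulman, Noncommutative semialgebraic sets and associated lifting problems, *Trans. Amer. Math. Soc.* 364 (2012).
11. D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.
12. M. Ozawa, Optimal measurements for general quantum systems, *Rep. Math. Phys.* 18 (1980).
13. T. Pennanen, A.-P. Perkkiö, Shadow price of information in discrete time stochastic optimization, arXiv:1601.05202.
14. T. Pennanen, A.-P. Perkkiö, Dual solutions in convex stochastic optimization, arXiv:2205.15825.
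15. A. Pichler, A. Shapiro, Mathematical foundations of distributionally robust multistage optimization, arXiv:2101.02498.
16. R. T. Rockafellar, R. J.-B. Wets, Nonanticipativity and L¹-martingales in stochastic optimization problems, *Math. Programming Study* 6 (1976).
17. R. T. Rockafellar, R. J.-B. Wets, Measures as Lagrange multipliers in multistage stochastic programming, *J. Math. Anal. Appl.* 60 (1977).
18. R. T. Rockafellar, R. J.-B. Wets, The optimal recourse problem in discrete time: L¹-multipliers for inequality constraints, *SIAM J. Control Optim.* 16 (1978).
19. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
20. M. Takesaki, *Theory of Operator Algebras I*, Springer, 1979.
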